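# A Parameter-Free Stopping Rule for Simultaneous Perturbation Stochastic Approximation with Unimodal Objectives

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We construct a stopping rule for simultaneous perturbation stochastic approximation that uses no constant of the objective function or of the noise. It makes additional comparisons near a candidate solution. Its probability of stopping farther than $\beta$ from the minimizer is at most $\gamma$, for every measurable objective on $\mathbb R^n$ that is nondecreasing along rays from the minimizer and for any noise independent of the current perturbation. Combined with a sign-based search, the rule uses $O(n^4\sigma^2\mu^{-2}\beta^{-4}\log(2/\gamma))$ measurements on average, apart from an iterated logarithm and a term nearly linear in $n$. This bound holds for smooth $\mu$-strongly convex objectives of bounded condition number under i.i.d. noise of scale $\sigma$. Under Gaussian noise and for $\gamma\le1/4$, every rule that is valid for all convex functions needs this order at each such objective. Corresponding bounds, with dimension factor $n^{p+2}$, hold at regular minima with growth exponent $p\ge2$.**

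## I. INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA) [1] minimizes an unknown function from noisy measurements of its values. Like the Kiefer–Wolfowitz method [2], it is meant for problems about which little is known. A convergence theorem, however, does not tell the user when the iterate has become accurate.

Wada and Fujisaki [3] gave a rigorous finite-sample answer for quadratic objectives. Their number of iterations is computed from known bounds on the Hessian and the noise variance, and their guarantee contains the unknown initial error. Other classical rules are asymptotic [4] or rely on a surrogate process [5].

Recent finite-sample certificates also need quantitative information. The confidence sequences of [6], [7] use stochastic gradients, a known noise bound, and a known diameter or strong convexity constant. Certified global optimization [8] uses a known Lipschitz constant. Approximate stationarity can be certified without smoothness or variance constants [9], but this does not locate the minimizer. In one dimension, monotonicity or convexity does give confidence intervals for a root or a minimizer without a known slope or curvature [10]–[12].

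This paper asks *whether SPSA can be stopped in any dimension from qualitative information alone, and how many measurements this takes.* Our assumption is unimodality along rays. For a differentiable function, this is the familiar Lyapunov condition $(x-x^*)^{\mathrm T}\nabla f(x)\ge0$. We obtain three results.

1. A single rule has a finite-sample guarantee for all such functions, including nonconvex and discontinuous ones. The noise only has to be independent of the current perturbation.
2. Under i.i.d. noise, the rule stops whenever the candidates converge, provided that $f$ is $C^1$ and the Lyapunov condition is strict. At a regular minimum with growth exponent $p\ge2$, the leading term of its cost is $n^{p+2}\beta^{-2p}\log(1/\gamma)$, for fixed curvature and noise scale and up to an iterated logarithm.
3. For convex objectives with this curvature and Gaussian noise, that order is necessary, even for rules that are valid only on convex functions.

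To our knowledge, no earlier terminating rule has the first guarantee for $n\ge2$. We also show that unimodality cannot be replaced by global stability of the gradient flow.

Several ingredients come from earlier work. Our test is built on the modified perceptron of Blum, Frieze, Kannan, and Vempala [13], and uses the collapse of its iterate as a certificate. Lee and Valiant [14] use derivatives with respect to the center and width of a Gaussian for star-convex optimization. Randomization against arbitrary noise appears in Granichin [15], and normalized descent from comparisons in [16]. Bubeck and Eldan [17] test a *known* convex function against convex alternatives with a lower minimum value. Our lower bound adapts the hidden-minimizer construction of Bakhtiari, Lattimore, and Szepesvári [18], which has also been used for high-probability regret bounds (see [19]).

Section II gives the rule and the main results, which are proved in Sections III–V. Section VI discusses the assumptions, and Section VII concludes. Standard inequalities are collected in the Appendix.

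## II. PROBLEM FORMULATION AND MAIN RESULTS

We minimize an unknown Borel function $f:\mathbb R^n\to\mathbb R$ from measurements $y=f(x)+\varepsilon$. We call $f$ *unimodal about* $x^*$ if

$$t\mapsto f(x^*+td)\ \text{ is nondecreasing on }[0,\infty)\text{ for every }d\in\mathbb R^n. \tag{1}$$

Convex, quasiconvex, and star-convex functions that attain their minimum have this property. Given $\beta>0$ and $\gamma\in(0,1)$, we want a procedure that stops after $T$ measurements and returns $\hat x$ with

$$\mathsf P\left(T<\infty,\ \|\hat x-x^*\|>\beta\right)\le\gamma, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm.

Set $a=1/(200\sqrt n)$ and $L=\log(1/a)$. The routines below have two parameters, $\theta\in(0,1/2]$ and $\ell\ge L$, which the stopping rule selects by itself.

*Gradient estimate.* For a point $x$, a radius $r>0$, and a weight $w\in(0,1]$, put

$$c=\theta r/\sqrt n,\qquad N=\left\lceil n\theta^{-3}(\ell^2w+\ell)\right\rceil .$$

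For $t=1,\dots,N$, draw independent $\xi_t,\delta_t\sim\mathcal N(0,I)$ and measure

$$y_t^\pm=f(x+c\xi_t\pm c\delta_t)+\varepsilon_t^\pm .$$

With $s_t=\operatorname{sgn}(y_t^+-y_t^-)$ and $\operatorname{sgn}0=0$, the *estimate at* $(x,r,w)$ is

$$\hat g=\frac1N\sum_{t=1}^Ns_t\delta_t,\qquad \hat b=\frac{2c}N\sum_{t=1}^Ns_t\,\xi_t^{\mathrm T}\delta_t .$$

Thus $\hat g$ is a sign-based SPSA estimate with Gaussian perturbations and a dithered center. The scalar $\hat b$ is an observable correction that takes the place of a bias bound.

*Test of a candidate $\hat x$.* Draw $u_0$ uniformly from the unit sphere. For $j=0,1,\dots$, do the following.

1. Put $w_j=\|u_j\|$. If $w_j<a$, **accept**.
2. Put $r_j=a\beta/\sqrt{w_j}$ and $z_j=\hat x+r_ju_j/w_j$. Compute the estimate $(\hat g_j,\hat b_j)$ at $(z_j,r_j,w_j)$, and let $N_j$ be its sample size.
3. **Reject** unless
$$\hat g_j^{\mathrm T}(z_j-\hat x)\ \ge\ \theta r_j\|\hat g_j\|\ \ge\ \max\{\hat b_j,\ \beta/\sqrt{N_j}\}. \tag{3}$$
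4. Put $u_{j+1}=u_j-\theta w_j\,\hat g_j/\|\hat g_j\|$.

The test asks whether descent steps contract a random displacement from $\hat x$. If $x^*$ is far away, these steps can hardly reduce the component of the displacement that points toward $x^*$.

*Stopping rule.* In round $k=1,2,\dots$, perform the trials $i=1,\dots,k$. In trial $(k,i)$, set

$$\theta=2^{-i},\qquad \ell=8^{k-i}L,\qquad m_k=\lceil32\log(2k^3/\gamma)\rceil .$$

Obtain a candidate $\hat x_{k,i}$ and test it $m_k$ times with fresh randomness. If at least $7m_k/8$ tests accept, stop and return it.

The candidates may come from any method that uses finitely many measurements per candidate, for example an ordinary SPSA run. These measurements count toward $T$. The following choice needs only an initial point $x_1$.

*Search.* Start from $x=x_1$. For $j=\lceil\ell/\theta^2\rceil,\dots,2,1$, put $\rho_j=\theta a\beta e^{\theta^2j}$, compute $\hat g$ at $(x,\rho_j,e^{-\theta^2j})$, and replace $x$ by $x-\theta\rho_j\hat g/\|\hat g\|$. No move is made if $\hat g=0$. Return the final $x$.

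We consider two conditions on the noise.

- **(N1)** Each random vector drawn by the rule is independent of the past. When $(\xi_t,\delta_t)$ is drawn, the past is understood to include the noise pair $\varepsilon_t^\pm$.
- **(N2)** The noise values are i.i.d. and independent of the randomization of the procedure.

Condition (N2) implies (N1). Under (N1), the noise may be biased, have no moments, and be chosen by an adversary who sees all earlier data.

*Theorem 1:* Under (1) and (N1), the stopping rule satisfies (2), however the candidates are generated from the past.

To bound the cost, call a $C^1$ function *$(p,\mu,\eta)$-regular*, where $p\ge2$ and $0<\mu\le\eta$, if for all $x,y$,

$$\begin{aligned}(x-x^*)^{\mathrm T}\nabla f(x)&\ge\mu\|x-x^*\|^p,\\ \|\nabla f(x)-\nabla f(y)\|&\le\eta\max\{\|x-x^*\|,\|y-x^*\|\}^{p-2}\|x-y\|.\end{aligned}\tag{4}$$

Such a function satisfies (1) but need not be convex. Write $\kappa=\eta/\mu$. Under (N2), let $\sigma\ge0$ be any number with

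$$\mathsf P(|\varepsilon^+-\varepsilon^-|\le\sigma)\ge1/2 .$$

Such a number exists for every noise law. For Gaussian noise, the standard deviation qualifies.

*Theorem 2:* Assume (N2).

(i) Let $f$ be $C^1$ with $(x-x^*)^{\mathrm T}\nabla f(x)>0$ for $x\ne x^*$. Suppose that, for each $i$, $\hat x_{k,i}\to x^*$ as $k\to\infty$ almost surely on $\{T=\infty\}$. Then $T<\infty$ almost surely.

(ii) Let $f$ be $(p,\mu,\eta)$-regular, and let the candidates be generated by the search. Then

$$\mathsf E[T]\le C\,B\left(\log\frac2\gamma+\log\log(B+3)\right),$$

$$B\doteq\frac{n^{p+2}\sigma^2}{\mu^2\beta^{2p}}+n\log^2\left(2n+\frac{\|x_1-x^*\|}\beta\right),$$

where $C$ depends only on $p$ and $\kappa$.

The procedure is not given $p$, $\mu$, $\eta$, $\sigma$, or the initial error. The next theorem shows that the first term of $B$ cannot be improved.

*Theorem 3:* Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $\gamma\le1/4$. Consider any sequential procedure that satisfies (2) for every convex function with a unique minimizer. Let $f$ be $(p,\mu,\eta)$-regular and satisfy

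$$f(y)\ge f(x)+\nabla f(x)^{\mathrm T}(y-x)+\frac\mu2\|x-x^*\|^{p-2}\|y-x\|^2 \tag{5}$$

for all $x,y$. When the objective is $f$,

$$\mathsf E[T]\ge\frac1C\,\frac{n^{p+2}\sigma^2}{\mu^2\beta^{2p}}\log\frac1\gamma ,$$

where $C$ depends only on $p$ and $\kappa$.

The competing procedure may know $\sigma$, use numerical measurement values, and be designed for this particular $f$. The two bounds agree up to a factor depending on $(p,\kappa)$ when the first term of $B$ dominates and $\gamma\le\min\{1/4,1/\log(B+3)\}$.

Conditions (4) and (5) hold with $p=2$ for every $\mu$-strongly convex function with $\eta$-Lipschitz gradient. This includes the quadratics of [3]. They also hold for $\|x-x^*\|^p/p$, with $\mu=1$ and $\eta=p-1$.

## III. PROOF OF THEOREM 1

We first show that unimodality survives both smoothing and the taking of signs. Write $Z_-=\max\{-Z,0\}$.

*Lemma 1:* Assume (1) and (N1). For the estimate at $(x,r,w)$, put $Z=\hat g^{\mathrm T}(x-x^*)+\hat b$. Conditionally on the past,

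$$\mathsf E[Z_-]\le\sqrt{\left(\|x-x^*\|^2+4\theta^2r^2\right)/N}.$$

*Proof:* Consider one comparison, and condition on its past, including $\varepsilon^\pm$. The vectors $U^\pm=(\xi\pm\delta)/\sqrt2$ are independent and standard Gaussian. The measurement points are $X^\pm=x+\sqrt2cU^\pm$. By (1),

$$\Phi(\tau)=\mathsf E\operatorname{sgn}\Big(f\big(x^*+\tau(X^+-x^*)\big)-f\big(x^*+\tau^{-1}(X^--x^*)\big)+\varepsilon^+-\varepsilon^-\Big)$$

is nondecreasing in $\tau>0$. It is the integral of a fixed bounded function against a Gaussian density that depends smoothly on $\tau$. We may therefore differentiate the density.

Put $d=x-x^*$. The first argument of $f$ has law $\mathcal N(x^*+\tau d,2c^2\tau^2I)$. The derivative of its log-density at $\tau=1$ is

$$\|U^+\|^2-n+\frac{d^{\mathrm T}U^+}{\sqrt2c}.$$

The second argument contributes the same expression in $U^-$ with the opposite sign. Since $\|U^+\|^2-\|U^-\|^2=2\xi^{\mathrm T}\delta$ and $U^+-U^-=\sqrt2\delta$,

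$$0\le c\,\Phi'(1)=\mathsf E\left[s\,\delta^{\mathrm T}(d+2c\xi)\right].$$

Now $Z$ is the average of the $N$ terms $s_t\delta_t^{\mathrm T}(d+2c\xi_t)$. Each has nonnegative conditional mean and conditional second moment at most $\|d\|^2+4c^2n$. Hence $Z$ is bounded below by an average of martingale differences, and the second moment of this average is at most $(\|d\|^2+4c^2n)/N$. The Cauchy–Schwarz inequality gives the claim. ■

Next we record the contraction forced by (3). If step $j$ passes (3), the cosine $\chi_j$ of the angle between $\hat g_j$ and $u_j$ is at least $\theta$. Therefore

$$w_{j+1}^2=w_j^2(1-2\theta\chi_j+\theta^2)\le w_j^2(1-\theta\chi_j). \tag{6}$$

In particular, $w_j\le(1-\theta^2)^{j/2}$, and every test ends.

*Lemma 2:* Assume (1) and (N1). If $\|\hat x-x^*\|>\beta$, a test accepts with conditional probability at most $3/4$.

*Proof:* Write $x^*-\hat x=Dv$ with $D>\beta$ and $\|v\|=1$. Let $Z_j$ be the variable of Lemma 1 at step $j$. Put $\zeta_j=\sqrt{N_j}\,(Z_j)_-/D$, with $\zeta_j=0$ if this estimate is never computed. Every computed estimate has $r_j\le\sqrt a\,\beta\le D/10$. Lemma 1 thus gives

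$$\mathsf E[\zeta_j]\le\sqrt{1.1^2+0.1^2}\le5/4 .$$

Suppose that step $j$ passes (3). Then

$$D\,\hat g_j^{\mathrm T}v=\hat g_j^{\mathrm T}(z_j-\hat x)+\hat b_j-Z_j\le2\chi_jr_j\|\hat g_j\|+(Z_j)_- .$$

Condition (3) also gives $1/(\sqrt{N_j}\|\hat g_j\|)\le\theta r_j/\beta$, so

$$\frac{\hat g_j^{\mathrm T}v}{\|\hat g_j\|}\le\frac{r_j}\beta(2\chi_j+\theta\zeta_j).$$

It follows that

$$v^{\mathrm T}(u_j-u_{j+1})\le a\sqrt{w_j}\,(2\theta\chi_j+\theta^2\zeta_j). \tag{7}$$

Taking fourth roots in (6) yields

$$\theta\chi_j\sqrt{w_j}\le4\left(\sqrt{w_j}-\sqrt{w_{j+1}}\right),\qquad \sqrt{w_j}\le(1-\theta^2/4)^j .$$

If the test accepts at step $J$, then $v^{\mathrm T}u_J<a$. Summing (7) over $j<J$ gives

$$v^{\mathrm T}u_0\le a(9+V),\qquad V\doteq\theta^2\sum_{j\ge0}(1-\theta^2/4)^j\zeta_j .$$

Since $\mathsf E[V]\le5$, Markov's inequality and Lemma 7 in the Appendix bound the acceptance probability by

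$$\mathsf P(V>41)+\mathsf P(v^{\mathrm T}u_0\le50a)\le\frac18+\frac58 .\qquad ■$$

We now prove Theorem 1. Suppose that trial $(k,i)$ is reached with a candidate farther than $\beta$ from $x^*$. By Lemmas 2 and 8, the trial stops with conditional probability at most $e^{-m_k/32}\le\gamma/(2k^3)$. The sum over all trials is at most $\sum_k\gamma/(2k^2)<\gamma$. ■

## IV. PROOF OF THEOREM 2

Throughout this section, (N2) holds and $f$ is $C^1$. Put $W=\varepsilon^+-\varepsilon^-$ and $\psi(t)=\mathsf E\operatorname{sgn}(t+W)$. Since $W$ is symmetric, $\psi$ is odd and nondecreasing. It may be discontinuous, but an elementary inequality of the type in [20] controls its growth.

*Lemma 3:* For $S>0$ and $t\in\mathbb R$, we have $\psi(S)>0$ and

$$|\psi(t)|\le(3+2|t|/S)\,\psi(S),\qquad 1/\psi(S)\le6+4\sigma/S .$$

*Proof:* For $t>0$, symmetry gives $\psi(t)=\mathsf P(-t<W\le t)$. Partition $\mathbb R$ into half-open intervals of length $S$, and let $q_i$ be their probabilities under the noise law. Then $\psi(S)\ge\sum_iq_i^2>0$.

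If $|W|\le|t|$, the difference between the interval indices of $\varepsilon^+$ and $\varepsilon^-$ takes one of at most $3+2|t|/S$ values. By Cauchy–Schwarz, each value has probability at most $\sum_iq_i^2$. Hence

$$\mathsf P(|W|\le|t|)\le(3+2|t|/S)\,\psi(S).$$

This gives the first inequality. Taking $t=\sigma$ gives the second. ■

Consider an estimate at $(x,r,w)$ with $\nabla f(x)\ne0$. Define

$$\nu=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad S=2c\|\nabla f(x)\|,\qquad G=\nu^{\mathrm T}\delta,\qquad \varphi(t)=\frac{\psi(St)}{\psi(S)} .$$

Then $G\sim\mathcal N(0,1)$, $\varphi(1)=1$, and $|\varphi(t)|\le3+2|t|$. Define $R$ by $f(X^+)-f(X^-)=S(G+R)$. The bias and the sampling error are measured by

$$\Delta^2=\mathsf E\big[(\varphi(G+R)-\varphi(G))^2\big],\qquad Q=\frac n{N\psi(S)^2}.$$

*Lemma 4:* Let $\vartheta^2=\mathsf E\|\nabla f(X^+)-\nabla f(x)\|^2/\|\nabla f(x)\|^2$. If $\vartheta\le1$, then $\Delta\le C_0\vartheta^{1/4}$, where $C_0$ is an absolute constant.

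*Proof:* With $q(y)=f(y)-\nabla f(x)^{\mathrm T}y$, we have $SR=q(X^+)-q(X^-)$. The points $X^\pm$ are independent with law $\mathcal N(x,2c^2I)$, so Lemma 9 gives $\mathsf E[R^2]\le\vartheta^2$. We may assume $\vartheta>0$. Put $t=\sqrt\vartheta$.

On $\{|R|\le t\}$, monotonicity gives

$$|\varphi(G+R)-\varphi(G)|\le\varphi(G+t)-\varphi(G-t)\le10+4|G| .$$

Let $h(y)$ be $10+4|y|$ times the standard Gaussian density. The contribution of this event to $\Delta^2$ is at most

$$\int\big(\varphi(y+t)-\varphi(y-t)\big)h(y)\,dy=\int\varphi(y)\big(h(y-t)-h(y+t)\big)\,dy=O(t).$$

The last step holds because $|\varphi(y)|\le3+2|y|$ and $h$ is Lipschitz with a derivative of Gaussian decay.

On $\{|R|>t\}$, the difference is at most $6+4|G|+2|R|$. By Cauchy–Schwarz and Chebyshev's inequality, this event contributes $O(\vartheta/t+\vartheta^2)$. Thus $\Delta^2=O(\sqrt\vartheta)$, with absolute constants. ■

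For $\chi\in(0,1]$, call the estimate *good* if

$$\theta a\|\hat g\|\ge\frac1{\sqrt N},\qquad \left\|\frac{\hat g}{\|\hat g\|}-\nu\right\|\le\frac\chi2,\qquad \hat b\le\theta r\|\hat g\| .$$

*Lemma 5:* If $\Delta\le\chi/20$ and $Q\le(\theta/600)^2$, the estimate is good with conditional probability at least $1-800Q/\chi^2$.

*Proof:* Put $\lambda=\chi/20$. We have $\mathsf E[\varphi(G)\xi^{\mathrm T}\delta]=0$ and $\mathsf E[\varphi(G)\delta]=M\nu$, where

$$M=\mathsf E[G\varphi(G)]\ge\mathsf E\big[|G|\,\mathbf 1_{\{|G|\ge1\}}\big]>0.48 .$$

The conditional mean of $s$ given $(\xi,\delta)$ is $\psi(S)\varphi(G+R)$. Cauchy–Schwarz therefore gives

$$\|\mathsf E\hat g-M\psi(S)\nu\|\le\lambda\psi(S),\qquad|\mathsf E\hat b|\le2\theta r\lambda\psi(S).$$

Moreover, $\mathsf E\|\hat g-\mathsf E\hat g\|^2\le n/N$ and $\operatorname{Var}\hat b\le4\theta^2r^2/N$. By Chebyshev's inequality, with probability at least $1-2Q/\lambda^2$,

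$$\|\hat g-M\psi(S)\nu\|\le2\lambda\psi(S),\qquad|\hat b|\le4\theta r\lambda\psi(S).$$

On this event, $\|\hat g\|\ge\psi(S)/3$, the error in direction is at most $4\lambda/M\le\chi/2$, and $|\hat b|\le\theta r\|\hat g\|$. Finally, $Q\le(\theta/600)^2$ is equivalent to $\theta a\psi(S)/3\ge1/\sqrt N$. ■

Call an estimate at $(x,r,w)$ *relevant* if $\|x-x^*\|\ge r/2$.

*Lemma 6:* Let $\theta\le\chi/6$. Suppose that every relevant estimate in a run is good and is taken at a point where

$$(x-x^*)^{\mathrm T}\nabla f(x)\ge\chi\|x-x^*\|\,\|\nabla f(x)\|>0. \tag{8}$$

(a) If $\|\hat x-x^*\|\le\theta a\beta$, the test accepts.

(b) If $\|x_1-x^*\|\le\theta a\beta e^\ell$, the search returns a point within $\theta a\beta$ of $x^*$.

*Proof:* For a relevant estimate, the cosine between $\hat g$ and $x-x^*$ is at least $\chi/2\ge3\theta$.

(a) Since $r_j\ge a\beta$, we have $\|\hat x-x^*\|\le\theta r_j$. Thus every estimate is relevant, and the unit vectors along $z_j-x^*$ and $z_j-\hat x$ differ by at most $2\theta$. This proves the first inequality of (3). The second follows from goodness and $r_j\ge a\beta$. The test never rejects, so it accepts.

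(b) We show by induction that $d=\|x-x^*\|\le\rho_j$ before step $j$. This holds initially. If $d<\rho_j/2$, the new distance is at most $(1/2+\theta)\rho_j\le e^{-\theta^2}\rho_j$. Otherwise its square is at most

$$d^2-6\theta^2\rho_jd+\theta^2\rho_j^2\le(1-2\theta^2)\rho_j^2\le\rho_{j-1}^2 .$$

The final distance is at most $\rho_0=\theta a\beta$. ■

*Proof of part (i).* If $\|\hat x-x^*\|\le\theta a\beta$, all test points $z_j$ lie in the compact set

$$K=\{x:\ a\beta/2\le\|x-x^*\|\le\beta\}.$$

On $K$, the gradient is bounded away from zero and (8) holds for some $\chi>0$.

We claim that $\Delta\to0$ uniformly on $K$ as $c\to0$. Let $\tilde f$ be a compactly supported $C^1$ function that equals $f$ within distance one of $K$. For $\tilde f$, the claim follows from Lemma 4, since $\nabla\tilde f$ is bounded and uniformly continuous. Replacing $\tilde f$ by $f$ changes $\varphi(G+R)$ only if $\|X^+-x\|>1$ or $\|X^--x\|>1$, which has probability $O(c^4)$. By Lemma 3, the change is at most $2/\psi(S)=O(1/c)$. Hence $\Delta$ changes by $O(c)$, which proves the claim.

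Since $\theta a\beta/\sqrt n\le c\le\theta\beta$ in a test, we can fix $\theta=2^{-i}\le\chi/6$ so small that $\Delta\le\chi/20$ on $K$. For this $\theta$, the number of steps in a test is bounded and $S$ is bounded below. Thus $Q\to0$ uniformly as $k\to\infty$.

By Lemmas 5 and 6 and Markov's inequality, for all large $k$, trial $(k,i)$ stops with conditional probability at least $1/2$ whenever its candidate is within $\theta a\beta$ of $x^*$. On $\{T=\infty\}$, almost surely infinitely many such trials occur and none stops. This event has probability zero. ■

*Proof of part (ii).* Below, $C$ denotes constants depending only on $(p,\kappa)$. By (6) and the definition of the search, every run of the test or the search has

$$\text{at most }3\ell/\theta^2\text{ estimates},\qquad\sum w\le2/\theta^2,\qquad r\ge\theta a\beta/\sqrt w . \tag{9}$$

A run therefore uses at most $16n\ell^2\theta^{-5}$ measurements. Summing over $i$, round $k$ uses at most

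$$16(m_k+1)\,nL^2\,64^k \tag{10}$$

measurements.

Since $\nabla f(x^*)=0$, condition (4) implies (8) with $\chi=1/\kappa$ for all $x\ne x^*$. Consider a relevant estimate, and put $d=\|x-x^*\|$ and $Y=\|U^+\|/\sqrt n$. Then $\|X^+-x\|\le3\theta dY$, so

$$\|\nabla f(X^+)-\nabla f(x)\|\le3\theta\eta\,d^{p-1}Y(1+3Y)^{p-2}.$$

Each moment of $Y$ is bounded uniformly in $n$, and $\|\nabla f(x)\|\ge\mu d^{p-1}$. Hence $\vartheta\le C\theta$. By Lemma 4, we can fix $\theta=2^{-i_0}\le10^{-9}\chi^2$, depending only on $(p,\kappa)$, so that $\Delta\le\chi/20$ for all relevant estimates.

For these estimates, (9) and $p\ge2$ give

$$S\ge\frac{2\theta r}{\sqrt n}\,\mu\left(\frac r2\right)^{p-1}\ge\frac{\mu\beta^p}{C\,n^{(p+1)/2}\,w}.$$

Let

$$\ell_0=C_1\left(\frac{n^{(p+1)/2}\sigma}{\mu\beta^p}+\log\left(2n+\frac{\|x_1-x^*\|}\beta\right)\right).$$

Choose $C_1=C_1(p,\kappa)$ so large that $\ell_0\ge L$, $\|x_1-x^*\|\le\theta a\beta e^{\ell_0}$, and $4\sigma/S\le w\ell_0$. For $\ell\ge\ell_0$, Lemma 3 gives

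$$Q\le\frac{\theta^3(6+w\ell)^2}{\ell^2w+\ell}\le\theta^3\left(\frac{72}\ell+2w\right).$$

Thus each relevant estimate has $Q\le74\theta^3\le(\theta/600)^2$. By (9), the sum of $Q$ over the relevant estimates of a run is at most $220\theta$. Lemma 5 shows that all of them are good with probability at least $1-10^{-3}$.

Let $k_0$ be the least $k\ge i_0$ with $8^{k-i_0}L\ge\ell_0$, and consider trial $(k,i_0)$ for $k\ge k_0$. By Lemma 6, its search misses the ball of radius $\theta a\beta$ about $x^*$ with probability at most $10^{-3}$. If it does not miss, each test rejects with probability at most $10^{-3}$. By Markov's inequality, the trial fails to stop with conditional probability at most $9\cdot10^{-3}$.

Round $k\ge k_0$ is therefore reached with probability at most $100^{-(k-k_0)}$. Summing (10) gives

$$\mathsf E[T]\le C\,nL^2\,64^{k_0}\left(\log(2/\gamma)+\log k_0\right).$$

Finally, $nL^264^{k_0}\le Cn\ell_0^2\le CB$, and hence $k_0\le C\log(B+3)$. ■

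## V. PROOF OF THEOREM 3

We may assume $x^*=0$, $f(0)=0$, and $\mathsf E[T]<\infty$. Fix a unit vector $v$, and put $D=3\beta$ and $z=Dv$. Call an affine function $l$ *admissible* if $l\le f$ and $l(z)\le0$. Let $g$ be the supremum of all admissible functions. Then $g$ is convex, $0\le g\le f$, and $g(z)=0$.

We first show that $h=f-g$ satisfies

$$0\le h(x)\le C\mu\beta^p\,\omega(x)^{p+2},\qquad\omega(x)\doteq\frac{|v^{\mathrm T}\nabla f(x)|}{\|\nabla f(x)\|}, \tag{11}$$

where $\omega(0)=0$. Let $A=f(x)+\nabla f(x)^{\mathrm T}(z-x)$. If $A\le0$, the tangent plane at $x$ is admissible and $h(x)=0$.

Suppose that $A>0$, so that $x\ne0$. Condition (5) with $y=0$ and the bound $\|\nabla f(x)\|\le\eta\|x\|^{p-1}$ give

$$0<A\le\eta\|x\|^{p-1}D\omega-\frac\mu2\|x\|^p .$$

In particular, $\|x\|\le2\kappa D\omega$.

*First case: $\omega>1/(4\kappa)$.* The tangent plane lowered by $A$ is admissible. Hence

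$$h(x)\le A\le f(z)\le\eta D^p\le\eta D^p(4\kappa\omega)^{p+2}.$$

*Second case: $\omega\le1/(4\kappa)$.* Now $\|z-x\|\ge D/2$. Put $M=\mu\|x\|^{p-2}$ and $b=A(z-x)/\|z-x\|^2$. By (5) and completion of the square,

$$l(y)=f(x)+(\nabla f(x)-b)^{\mathrm T}(y-x)-\frac{\|b\|^2}{2M}$$

lies below $f$. Since $l(z)=-\|b\|^2/(2M)$, it is admissible. Therefore

$$h(x)\le\frac{A^2}{2M\|z-x\|^2}\le2\kappa\eta\|x\|^p\omega^2\le2\kappa\eta(2\kappa D)^p\omega^{p+2}.$$

This proves (11).

Next we make the minimizer unique. Since $f(x)\ge\mu\|x\|^p/p$, for every $\tau>0$ there is $\lambda>0$ such that $\lambda\|x-z\|-\tau\le f(x)$ for all $x$. The function

$$g_\tau(x)=\max\{g(x),\lambda\|x-z\|\}-\tau$$

is convex, has the unique minimizer $z$, and satisfies $0\le f-g_\tau\le h+\tau$.

The event $\{T<\infty,\|\hat x\|\le\beta\}$ has probability at least $1-\gamma$ under $f$ and at most $\gamma$ under $g_\tau$. Let $X_t$ be the measurement points. Apply Lemma 10, use (11), and let $\tau\to0$. We obtain

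$$\frac{\sigma^2}2\log\frac1\gamma\le C\mu^2\beta^{2p}\,\mathsf E\sum_{t=1}^T\omega(X_t)^{2p+4}.$$

The expectation is taken under $f$, so the law of the measurement points does not depend on $v$. Averaging over a uniformly distributed $v$ and using Lemma 7, we bound the right side by $C\mu^2\beta^{2p}n^{-(p+2)}\mathsf E[T]$. ■

## VI. SOME REMARKS

Convergence of stochastic approximation is often derived from stability of the gradient flow. For a smooth coercive function with exactly one critical point, that point is globally asymptotically stable. This property is not enough for stopping.

*Proposition 1:* Let $n\ge2$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. If a procedure satisfies (2) for all smooth coercive functions with exactly one critical point, then $\mathsf P(T<\infty)\le2\gamma$ for $f(x)=\|x\|^2/2$.

*Proof:* The segments $I_v=\{tv:0<t\le3\beta\}$, $\|v\|=1$, are disjoint and uncountably many. Hence, for some $v$, almost surely no measurement point lies in $I_v$ under $f$.

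For large $m$, take a smooth diffeomorphism that sends $3\beta v$ to $2v/m$ and is the identity outside the $1/m$-neighborhood of the segment between these points. Follow it by one that sends $2v/m$ to $0$ and is the identity outside the ball of radius $3/m$ about $0$. Call the composition $\Psi_m$.

Then $f_m=f\circ\Psi_m$ is smooth and coercive, and its only critical point is $3\beta v$. Also, $f_m\to f$ pointwise outside $I_v$. The likelihood ratio of the first $t$ measurements therefore tends to one almost surely under $f$. By Fatou's lemma,

$$\mathsf P_f(T\le t,\|\hat x\|\le\beta)\le\liminf_m\mathsf P_{f_m}(T\le t,\|\hat x\|\le\beta)\le\gamma .$$

Let $t\to\infty$ and add (2) for $f$. ■

Theorem 3 does not conflict with the smaller iteration count of [3], which assumes a quadratic objective with known curvature bounds. The theorem concerns rules that must remain correct when such assumptions fail. It also shows that, for these rules, no single degree of polynomial in $n$ suffices for all convex objectives: the degree is $p+2$ for $\|x\|^p/p$.

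Finally, the proof of Lemma 1 uses only that the sign is nondecreasing in $f(X^+)$ and nonincreasing in $f(X^-)$. Theorem 1 therefore also covers measurements passed through an unknown nondecreasing sensor characteristic, such as saturation or quantization.

## VII. CONCLUDING REMARKS

We have shown that unimodality, together with noise independent of the current perturbation, suffices for a finite-sample stopping guarantee. For regular convex minima satisfying (5) and Gaussian noise, we have determined the order of the necessary number of measurements, up to an iterated logarithm and a term nearly linear in $n$.

The rule needs its own measurements with Gaussian perturbations, so it does more than monitor an existing run. Its constants are large, and we make no claim about practical efficiency. The optimal dependence on the condition number is not determined here.

## APPENDIX

*Lemma 7:* Let $u$ be uniform on the unit sphere of $\mathbb R^n$, let $v$ be a unit vector, and let $G\sim\mathcal N(0,1)$. Then

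$$\mathsf P\left(v^{\mathrm T}u\le\frac1{4\sqrt n}\right)\le\frac58,\qquad \mathsf E|v^{\mathrm T}u|^q\le n^{-q/2}\,\mathsf E|G|^q\quad(q\ge2).$$

*Proof:* By symmetry, the first claim follows if $[0,1/(4\sqrt n)]$ has probability at most $1/8$ under the law of $v^{\mathrm T}u$. For $n=1$ this probability is zero, and for $n=2$ it is $\arcsin(1/(4\sqrt2))/\pi<1/8$. For $n\ge3$, the density is at most $\Gamma(n/2)/(\sqrt\pi\,\Gamma((n-1)/2))\le\sqrt n/2$.

For the second claim, the polar decomposition of $U\sim\mathcal N(0,I)$ gives $\mathsf E|G|^q=\mathsf E\|U\|^q\,\mathsf E|v^{\mathrm T}u|^q$. Jensen's inequality gives $\mathsf E\|U\|^q\ge n^{q/2}$. ■

*Lemma 8 (Hoeffding's inequality, martingale form [21]):* If $I_1,\dots,I_m$ are adapted indicators whose conditional means are at most $3/4$, then $\mathsf P(\sum_tI_t\ge7m/8)\le e^{-m/32}$.

*Lemma 9 (Gaussian Poincaré inequality [22]):* If $X\sim\mathcal N(x,s^2I)$ and $q$ is $C^1$, then $\operatorname{Var}q(X)\le s^2\,\mathsf E\|\nabla q(X)\|^2$.

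*Lemma 10 (Change of measure, cf. [23]):* Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, let $f-g$ be bounded, and let $\mathsf E_f[T]<\infty$. Suppose that an event contained in $\{T<\infty\}$ and determined at time $T$ has probability at least $1-\gamma$ under $f$ and at most $\gamma\le1/4$ under $g$. Then

$$\mathsf E_f\sum_{t=1}^T\frac{(f(X_t)-g(X_t))^2}{2\sigma^2}\ge(1-2\gamma)\log\frac{1-\gamma}\gamma\ge\frac14\log\frac1\gamma .$$

*Proof:* By optional stopping, the left side is the Kullback–Leibler divergence between the laws of the stopped observations. Apply the data-processing inequality to the indicator of the event. ■
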